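# Gradient Variance Becomes Bias: The Loss Floor of Fully Quantized Training Near a Nondegenerate Minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully quantized training (FQT) replaces the gradient of quantization-aware training (QAT) with an unbiased low-bitwidth estimate. The extra variance is commonly expected to become harmless as the learning rate goes to zero. We show that this is false, and we quantify the effect that remains.

We study SGD near a nondegenerate minimum, with a fine weight grid of spacing $\Delta$, exact forward activations and nondegenerate gradient noise. As the learning rate vanishes, the deployed model keeps a long-run excess loss $\Delta^2\Phi$, where $\Phi$ depends on the gradient covariance. Our main theorem treats added noise that lies in high-curvature directions. Under a spectral condition on the Hessian and an isotropic noise component, such noise multiplies each weight's contribution to $\Phi$ by the factor by which it multiplies that weight's gradient variance, up to a negligible total error.

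For the per-sample quantizer at any fixed bitwidth $b$, we construct wide linear networks where the FQT floor exceeds the QAT floor by any prescribed factor. On others it is polynomially smaller, and grows as $4^b$ when gradient bits are added.

## 1 Introduction

Low-bitwidth arithmetic lowers the cost of both running and training neural networks. In *quantization-aware training* (QAT), the optimizer updates latent real weights with gradients evaluated at their rounded values. *Fully quantized training* (FQT) also rounds the gradients during back propagation.

Chen, Gai, Yao, Mahoney and Gonzalez [1] gave FQT a statistical foundation. They proved that its gradient is unbiased for the QAT gradient, decomposed its variance over layers, and designed quantizers of smaller variance. From unbiasedness they inferred that the two methods share a continuous limit for every gradient quantizer. Later work adopts this reasoning [2].

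Their bias and variance theorems are correct, but the inference overlooks a discontinuity. The mean gradient jumps whenever a latent weight crosses a rounding threshold, and latent weights gather and oscillate at these thresholds [3]. In piecewise-smooth dynamics, the motion along intersecting discontinuities is known to depend on how the system is perturbed [4].

Existing analyses of quantized training bound the resulting error. Li et al. [5] obtain a floor linear in the grid spacing for averaged latent weights. Eamaz [6] obtains a quadratic floor, with a sharp worst-case constant, for the deployed weights of one trained layer. Wang and Mahoney [7] derive precision requirements for SGD with stochastically rounded arithmetic. To our knowledge, no earlier work determines how the gradient quantizer changes the floor that survives a vanishing learning rate.

We address this question for SGD near a nondegenerate minimum, on a fine weight grid and with exact forward activations. Our contributions are as follows.

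1. We identify the limiting floor for any network in this setting (Theorem 1).
2. We prove a two-sided law relating the floor to the gradient variance, under spectral conditions on the Hessian and the noise (Theorem 2, our main result). When the noise is also nearly proportional to the Hessian, the law has a closed form (Corollary 1).
3. For the per-sample quantizer of [1] at any fixed bitwidth, we show that the ratio of the FQT and QAT floors can be arbitrarily large or arbitrarily small (Theorem 3). The two methods can also move a latent weight in opposite directions in the continuous limit (Corollary 2).

## 2 Framework

Vectors are columns unless called rows, and $\|z\|_M^2=z^\top Mz$.

### 2.1 Quantization-Aware and Fully Quantized Training

Let $\theta_t\in\mathbb R^n$ be the latent weights. The deployed weights $\tilde\theta_t$ are the nearest point of $\Delta\mathbb Z^n$. Both methods update

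$$\theta_{t+1}=\Pi(\theta_t-\eta\hat\nabla_t),$$

where $\hat\nabla_t$ is a stochastic gradient evaluated at $\tilde\theta_t$. We make two assumptions.

**(A1)** The loss $\mathcal L$ is $C^2$ near $\theta^*$, with $\nabla\mathcal L(\theta^*)=0$ and $A=\nabla^2\mathcal L(\theta^*)\succ0$.

**(A2)** Given the past, the law of $\hat\nabla_t$ depends only on $\tilde\theta_t$. Its mean is $\nabla\mathcal L(\tilde\theta_t)$, and its third moment is bounded near $\theta^*$. Its second-moment matrix tends to some $\Sigma\succ0$ as $\tilde\theta_t\to\theta^*$.

The map $\Pi$ localizes the analysis. It projects, in the norm $\|\cdot\|_{A^{-1}}$, onto a fixed closed ball $\mathcal N$ around $\theta^*$ that contains $\theta_0$.

With exact forward activations, the mean condition holds for QAT, and for FQT by [1, Theorem 1]. The law of total variance gives

$$\Sigma_{\rm FQT}=\Sigma_{\rm QAT}+\Xi,\qquad \Xi\succeq0.$$

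The gradient variance decomposed in [1, Theorem 2] is $\operatorname{tr}\Sigma_{\rm FQT}$.

### 2.2 The Loss Floor

Let $c_i=\Delta(\lfloor\theta_i^*/\Delta\rfloor+\frac12)$ be the threshold between the two levels surrounding $\theta_i^*$. We consider any sequence of runs of length $T$ with

$$\Delta\to0,\qquad \eta/\Delta^2\to0,\qquad \Delta^2T\to\infty,\qquad \|\theta_0-c\|^2=O(\eta^2T),\tag{1}$$

along which the fractional parts of $\theta^*/\Delta$ converge to some $p\in(0,1)^n$. The *floor* is the limit of

$$\frac1{\Delta^2T}\sum_{t<T}\mathbb E\big[\mathcal L(\tilde\theta_t)-\mathcal L(\theta^*)\big].\tag{2}$$

Condition (1) allows $\eta$ to decrease arbitrarily fast, so the floor is the part of the excess loss that a smaller learning rate does not remove.

## 3 Theoretical Results

Proofs are in Appendices B and C.

### 3.1 Continuous Limit

Put $u(x)_i=\mathbf 1\{x_i>0\}-p_i$, and consider

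$$dx=-Au(x)\,dt+dZ,\tag{3}$$

where $Z$ is a Brownian motion with covariance $\Sigma$.

**Theorem 1 (Limiting floor).** *Equation (3) has a unique stationary law, whose marginals have bounded continuous densities $\pi_i$. Assume (A1), (A2) and (1), with $\mathcal N$ sufficiently small in terms of the problem and $p$. Then (2) converges to*

$$\Phi(A,\Sigma):=\tfrac12\mathbb E\|u(x)\|_A^2=\sum_i\Phi_i(A,\Sigma),\qquad \Phi_i:=\tfrac14\Sigma_{ii}\pi_i(0).\tag{4}$$

*Moreover, $\Phi\ge\frac12\lambda_{\min}(A)\sum_ip_i(1-p_i)$.*

Thus each weight contributes its gradient variance times its density at the threshold.

One case can be solved directly. Suppose $\Sigma=\varsigma^2A$, as for QAT on a well-specified likelihood, and let $U(x)=\langle x,u(x)\rangle$. The Gibbs density proportional to $e^{-2U/\varsigma^2}$ has zero probability flux, so it is stationary. It is a product density, and

$$\pi_i(0)=\frac{2p_i(1-p_i)}{\varsigma^2},\qquad \Phi(A,\varsigma^2A)=\frac12\sum_iA_{ii}\,p_i(1-p_i).\tag{5}$$

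### 3.2 Variance

For general $\Sigma$, the diffusion is not reversible and we have no formula for its stationary law. Added noise increases $\Sigma_{ii}$, but it may also spread the weights and reduce $\pi_i(0)$. When $\Sigma$ is multiplied by a scalar, these effects cancel exactly. Our main theorem identifies noise for which the second effect is absent.

**Theorem 2 (Variance law).** *Fix $s\in(\frac12,1]$ and $K\ge1$. There are constants $C=C(s,K)$ and $\gamma=\gamma(s)>0$ with the following property, for all $n$ and $p$. Suppose that $A\succ0$, $\Xi\succeq0$, and, for some $a,\sigma>0$ and all $i$,*

$$(A^s)_{ii}\le a^s,\qquad \Sigma\succeq\sigma^2I,\qquad (\Sigma+\Xi)_{ii}\le K\sigma^2.$$

*Put*

$$\delta=\frac{a\operatorname{tr}(A^{-1}\Xi)}{n\sigma^2}.$$

*Let $\pi_i$ and $\pi_i'$ be the marginal densities for $\Sigma$ and $\Sigma+\Xi$. Then $\Phi(A,\Sigma)\le Cna$, and*

$$\frac1n\sum_i|\pi_i'(0)-\pi_i(0)|\le C\frac a{\sigma^2}\delta^\gamma.\tag{6}$$

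*Consequently,*

$$\Big|\Phi(A,\Sigma+\Xi)-\sum_i\Big(1+\frac{\Xi_{ii}}{\Sigma_{ii}}\Big)\Phi_i(A,\Sigma)\Big|\le Cna\,\delta^\gamma.\tag{7}$$

The added noise need not be small. Its trace may be many times that of $\Sigma$ while $\delta\to0$, provided it lies in directions of high curvature.

The Hessian condition allows unbounded condition numbers. For $s<1$ it also allows $\operatorname{tr}A/(na)\to\infty$. The endpoint $s=\frac12$ corresponds to the square root of the Hessian that appears in post-training rounding bounds [8].

Combining Theorem 2 with (5) gives a closed form. Write $\bar\Phi$ for the mean of $\Phi$ over uniform $p\in(0,1)^n$.

**Corollary 1 (Closed form).** *Suppose that $\Sigma+\Xi_-=\varsigma^2A+\Xi_+$ with $\Xi_\pm\succeq0$, and that this matrix has diagonal entries at most $K\sigma^2$. Suppose also that $\Sigma\succeq\sigma^2I$, $\varsigma^2A\succeq\sigma^2I$, and*

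$$\delta:=\frac{\operatorname{tr}(A^{-1}(\Xi_++\Xi_-))}{n\varsigma^2}\le\frac12.$$

*Then, for an absolute constant $\gamma>0$,*

$$\bar\Phi(A,\Sigma)=\big(1+O_K(\delta^\gamma)\big)\,\frac{n\operatorname{tr}\Sigma}{12\operatorname{tr}(A^{-1}\Sigma)}.\tag{8}$$

For example, let $\Sigma_{\rm QAT}=\varsigma^2A$, and suppose the hypotheses hold with $\Xi_-=0$ and with $\Xi_+$ the quantization noise. Then

$$\frac{\bar\Phi_{\rm FQT}}{\bar\Phi_{\rm QAT}}=\big(1+O_K(\delta^\gamma)\big)\frac{\operatorname{tr}\Sigma_{\rm FQT}}{\operatorname{tr}\Sigma_{\rm QAT}}.$$

In this regime, the variance ratio computed in [1] is also the ratio of the final excess losses.

### 3.3 Case Study: FQT with the Per-sample Quantizer

The $b$-bit per-sample quantizer (PSQ) of [1] acts on each row of an activation gradient. It places $2^b$ equally spaced levels from the row minimum to the row maximum, and rounds the entries independently and without bias to adjacent levels. At batch size one it coincides with the per-tensor quantizer.

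We train $\Theta\in\mathbb R^{D\times m}$, so $n=Dm$, on batches $X\in\mathbb R^{N\times D}$ with independent standard Gaussian entries. The output is $H=X\tilde\Theta W$, where $W$ is an optional frozen second layer. The batch loss is

$$\ell=\frac1{2N}\operatorname{tr}\big((H-Y)P(H-Y)^\top\big),\qquad Y=X\Theta^*W+E,$$

where $E$ is independent of $X$ and has independent $N(0,P^{-1})$ rows. FQT applies PSQ at every layer. Here $A=I_D\otimes WPW^\top$ and $\Sigma_{\rm QAT}=A/N$.

**Theorem 3 (Separation in both directions).** *Fix any $b\ge1$, and let $p\in[0.1,0.9]^n$.*

*(a) For every $R>1$ and all sufficiently large $m$, there is a two-layer network of this form with $\Phi_{\rm FQT}\ge R\,\Phi_{\rm QAT}$.*

*(b) Fix $\alpha\in(1,2)$, and let $m\to\infty$ through powers of two. There are one-layer networks, with $P$ having eigenvalues $1,2^{-\alpha},\dots,m^{-\alpha}$, for which*

$$\Phi_{\rm FQT}=(1+o(1))\Big(1+\frac1\omega\Big)\Phi(A,I),\qquad \omega:=\frac{\operatorname{tr}\Xi}{\operatorname{tr}\Sigma_{\rm QAT}}.$$

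*These networks do not depend on $b$. For $m\ge m_0(\alpha,b)$,*

$$\frac{\Phi_{\rm FQT}}{\Phi_{\rm QAT}}\asymp4^b\,m^{1-\alpha},$$

*with constants depending only on $\alpha$.*

In (a), back propagation amplifies the rounding error along one direction of high curvature. In (b), the rounding noise dominates the flat directions and so determines the threshold densities. The *sampling* noise then plays the role of the added noise in Theorem 2, and a quantizer with smaller variance has a higher floor. Power-law gradient spectra have been reported for language models [9].

The difference also reaches the latent trajectories.

**Corollary 2 (No common continuous limit).** *For every $b$, there are a problem, a fixed weight grid and an initialization with the following property. After $\lfloor1/\eta\rfloor$ steps, the mean displacements of one latent weight under QAT and under $b$-bit PSQ have opposite signs. Both stay bounded away from zero as $\eta\to0$.*

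## 4 Conclusions

Weight rounding turns gradient variance into a loss that persists at vanishing learning rate. Unbiasedness therefore does not make FQT equivalent to QAT. Under the hypotheses of Theorem 2, noise in high-curvature directions raises the floor in proportion to the total variance. Noise in flat directions can lower it.

These results concern long-run averages of plain SGD near a nondegenerate minimum. We have not bounded the time needed to reach this regime, so they do not contradict the finite-budget experiments of [1]. Degenerate minima, quantized activations and adaptive optimizers remain open.

## A Preliminary Knowledge

**Proposition 1** ([10]; [11, Sections 1.5 and 4.1]). *Let $f$ be a bounded Borel vector field, and let $Z$ be a Brownian motion with covariance $\Sigma\succ0$. Then $dx=f(x)\,dt+dZ$ has a unique strong solution. At most one probability measure $\mu$ satisfies*

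$$\int\big(\langle f,\nabla\psi\rangle+\tfrac12\operatorname{tr}(\Sigma\nabla^2\psi)\big)\,d\mu=0\quad\text{for all }\psi\in C_c^\infty,$$

*and any such measure has a density.*

**Proposition 2 (Decoupling).** *Let $\beta$ and $O$ have mutual information $I$. Let $\beta'$ be a copy of $\beta$ independent of everything else. For a function $F$, write $F=F(\beta,O)$ and $F'=F(\beta',O)$. Then*

$$|\mathbb EF-\mathbb EF'|\le\sqrt I\,\big(\|F\|_{L^2}+\|F'\|_{L^2}\big).$$

*If $F\ge0$, then also $\big|\sqrt{\mathbb EF}-\sqrt{\mathbb EF'}\big|\le\sqrt{I\sup F}$.*

*Proof.* Let $h$ and $h'$ be densities of the joint and product laws. The Hellinger–KL inequality gives $\|\sqrt h-\sqrt{h'}\|_2^2\le I$. For the first claim, factor $h-h'$ as a difference of squares and apply Cauchy–Schwarz. For the second, apply the reverse triangle inequality to $\sqrt{Fh}$ and $\sqrt{Fh'}$. ∎

## B Proofs

### B.1 Proof of Theorem 1

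**Stationary law.** The function $U(x)=\sum_i(x_i^+-p_ix_i)$ is convex and coercive, with subgradient $u(x)$. It is the potential in the dual-averaging view of straight-through training [12, 6]. Itô's formula gives

$$d\|x\|_{A^{-1}}^2=\big(\operatorname{tr}(A^{-1}\Sigma)-2U(x)\big)\,dt+d(\text{martingale}).$$

Hence the time-averaged laws have bounded first moments. Since $u$ is monotone, the $A^{-1}$-distance between two solutions with the same noise is nonincreasing, so the process is Feller. The Krylov–Bogolyubov argument gives a stationary law with a finite first moment. It is unique by Proposition 1.

**Identity (4).** Stationarity gives $A\,\mathbb Eu=0$. Thus $\Pr(x_i>0)=p_i$ and $\mathbb Eu_i^2=p_i(1-p_i)$, which proves the lower bound on $\Phi$.

For $\chi\in C_c^\infty(\mathbb R)$, apply Itô's formula to $\psi(x_i)$, where $\psi'(y)=\int_{-\infty}^y\chi$. This gives

$$\tfrac12\Sigma_{ii}\,\mathbb E\chi(x_i)=\int\chi(y)\,\mathbb E\big[(Au)_i\mathbf 1\{x_i>y\}\big]\,dy.$$

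Therefore $\pi_i(y)=2\Sigma_{ii}^{-1}\mathbb E[(Au)_i\mathbf 1\{x_i>y\}]$. This function is bounded, and it is continuous because $x_i$ has no atoms. Setting $y=0$ and using $\mathbb E(Au)_i=0$ gives $\frac14\Sigma_{ii}\pi_i(0)=\frac12\mathbb E[u_i(Au)_i]$. Summing proves the identity.

**Tightness.** Constants in the rest of this proof may depend on the problem and $p$. Put

$$y_t=(\theta_t-c)/\Delta,\qquad u_t=(\tilde\theta_t-\theta^*)/\Delta,\qquad x_t=\Delta^2y_t/\eta.$$

In each coordinate, $y_iu_i\ge0$ and $|u_i|\asymp1+|y_i|$. Considering the largest $|y_i|$ gives

$$\langle y,u\rangle\gtrsim\|y\|\|u\|\gtrsim\|y\|+\|y\|^2.$$

By (A1), $A^{-1}\nabla\mathcal L(\tilde\theta)=\Delta(u+o(\|u\|))$ as $\tilde\theta\to\theta^*$. For small $\mathcal N$ and $\Delta$, we therefore have $\langle y,A^{-1}\nabla\mathcal L(\tilde\theta)\rangle\ge\Delta\langle y,u\rangle/2$. Projection does not increase the distance to $c\in\mathcal N$, so

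$$\mathbb E\|\theta_{t+1}-c\|_{A^{-1}}^2\le\mathbb E\|\theta_t-c\|_{A^{-1}}^2-\eta\Delta^2\,\mathbb E\langle y_t,u_t\rangle+C\eta^2.$$

Sum this inequality and use (1). For a uniformly random $t<T$,

$$\mathbb E\big(\|y_t\|+\|y_t\|^2\big)\le C\eta/\Delta^2\to0.$$

Thus $(x_t,u_t)$ is tight and $\|u_t\|^2$ is uniformly integrable. In any subsequential limit $(x,u)$, the vector $u$ is bounded. It equals $u(x)$ whenever no coordinate of $x$ vanishes.

**The limit.** Before projection, $x_{t+1}=x_t-\Delta\hat\nabla_t$. Fix $\psi\in C_c^\infty(\mathbb R^n)$. Eventually, projection only moves points outside the support of $\psi$ to other such points. Taylor's formula and (A2) give, uniformly in $t$,

$$\mathbb E[\psi(x_{t+1})-\psi(x_t)]=\Delta^2\,\mathbb E\big[-\langle Au_t,\nabla\psi(x_t)\rangle+\tfrac12\operatorname{tr}(\Sigma\nabla^2\psi(x_t))\big]+o(\Delta^2).$$

Sum over $t$ and divide by $\Delta^2T$. The limit law of $x$ satisfies the equation in Proposition 1 with the bounded drift $-A\,\mathbb E[u\mid x]$. It therefore has a density, so $u=u(x)$ almost surely. By uniqueness, it is the stationary law of (3).

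Finally, $\Delta^{-2}(\mathcal L(\tilde\theta_t)-\mathcal L(\theta^*))$ is $O(\|u_t\|^2)$, and it equals $\frac12\|u_t\|_A^2+o(1)$ for bounded $u_t$. Uniform integrability completes the proof. ∎

### B.2 Proof of Theorem 2

We express $\pi_i(0)$ as a correlation between the sign of $x_i$ and its own recent noise. We then couple the two diffusions so that most of their signs agree. The first step adapts mutual-information bounds on generalization [13, 15] and their chained form [14].

Replacing $x(t)$ by $(a/\sigma^2)\,x(\sigma^2t/a^2)$ reduces the theorem to $a=\sigma=1$. Let $x$ be stationary, and write $Z=\xi+Z_0$. Here $\xi$ is a standard Brownian motion, and $Z_0$ is an independent one with covariance $\Sigma-I$. Lemmas 1–3 apply equally with $\Sigma+\Xi$ in place of $\Sigma$.

Write $\operatorname{av}$ for the average over $i$, $\varphi_v$ for the $N(0,v)$ density, and $u(t)=u(x(t))$. Set

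$$r=\frac{2s}{2s+1},\qquad \varepsilon=\frac{2r-1}4>0,\qquad \mathcal E=\frac1n\mathbb E\|u\|_A^2,\qquad Y^t=x(t)-\xi(t).$$

From now on, constants depend only on $s$ and $K$.

Jensen's inequality gives $(A^{1/2})_{ii}\le1$. Adding a nonnegative diagonal matrix to $A^{1/2}$ therefore produces a matrix $\Gamma\succeq A^{1/2}$ with unit diagonal.

**Lemma 1.** *Let $0<t'\le t$ and $\beta=\xi(t')$. Let $V=Y^t+\zeta$, where $\zeta\sim N(0,v\Gamma)$ is independent of the process. Then*

$$\operatorname{av}I\big(\beta_i;(x(0),V)\big)\le(\mathcal Et^2/v)^r.$$

*Proof.* Put $G=(x(0),Z_0(t))$ and $J=\int_0^tAu(\tau)\,d\tau$. Then $V=x(0)+Z_0(t)+\zeta-J$. The coordinates of $\beta$ are independent of each other and of $G$. Hence, with $h$ denoting differential entropy,

$$\sum_iI\big(\beta_i;(x(0),V)\big)\le I(\beta;\zeta-J\mid G)\le h(\zeta-J)-h(\zeta).$$

Let $S=\mathbb E[Auu^\top A]$. Stationarity and Jensen's inequality give $\mathbb EJJ^\top\preceq t^2S$. Use the Gaussian entropy bound and then $\log(1+z)\le2z^r$. The right side is at most

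$$\tfrac12\log\det\Big(I+\frac{t^2}v\Gamma^{-1/2}S\Gamma^{-1/2}\Big)\le\Big(\frac{t^2}v\Big)^r\big\|\Gamma^{-1/2}S^{1/2}\big\|_{2r}^{2r},$$

where the norm is a Schatten norm. We have $\frac1{2r}=\frac1{4s}+\frac12$, and

$$\|\Gamma^{-1/2}A^{1/2}\|_{4s}^{4s}\le\operatorname{tr}A^s\le n,\qquad \|A^{-1/2}S^{1/2}\|_2^2=n\mathcal E.$$

The first bound uses $A^{1/2}\Gamma^{-1}A^{1/2}\preceq A^{1/2}$. Hölder's inequality now gives $\|\Gamma^{-1/2}S^{1/2}\|_{2r}^{2r}\le n\mathcal E^r$. ∎

Define $g_i^t(y)=\mathbb E\varphi_t(Y_i^t-y)$ and $M_i=\sup\pi_i$.

**Lemma 2.** *For $0<t\le1$, the quantities $\mathcal E$, $\operatorname{av}M_i$ and $\operatorname{av}\sup g_i^t$ are at most $C$, and*

$$\operatorname{av}|\pi_i(0)-g_i^t(0)|\le Ct^\varepsilon.$$

*Proof.* By stationarity, $Y^t$ has the law of $Y^{2t}+\xi(t)$. Apply Lemma 1 on $[0,2t]$, with $\beta=\xi(t)$ and $v=t/2$. Then

$$\mathbb E\varphi_{t/2}(V_i+\beta_i-y)=g_i^t(y),\qquad \mathbb E\varphi_{t/2}(V_i+\beta_i'-y)=g_i^{2t}(y).$$

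The second part of Proposition 2 gives

$$\operatorname{av}\Big\|\sqrt{g_i^t}-\sqrt{g_i^{2t}}\Big\|_\infty^2\le C\mathcal E^rt^{r-1/2}=C\mathcal E^rt^{2\varepsilon}.$$

These bounds are summable over the scales $t2^{-j}$, so $g_i^{t2^{-j}}$ converges uniformly. It also converges weakly to the continuous density $\pi_i$. Minkowski's inequality therefore gives

$$\operatorname{av}\Big\|\sqrt{\pi_i}-\sqrt{g_i^t}\Big\|_\infty^2\le C\mathcal E^rt^{2\varepsilon}.\tag{9}$$

Taking $t=1$ gives $\operatorname{av}M_i\le C(1+\mathcal E^r)$. By (4), $\mathcal E\le\frac K2\operatorname{av}M_i$. Since $\mathcal E$ is finite and $r<1$, both quantities are bounded by $C$. The remaining claims follow from (9) and Cauchy–Schwarz. ∎

In particular, $\Phi=n\mathcal E/2\le Cn$.

**Lemma 3.** *For $0<t\le1/e$,*

$$\operatorname{av}\Big|\pi_i(0)-\frac1t\mathbb E[\xi_i(t)u_i(t)]\Big|\le Ct^{\varepsilon/3}.$$

*Proof.* We first show that few signs change by time $t$. We have

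$$\sum_i|x_i(t)|\,\mathbf 1\{u_i(t)\ne u_i(0)\}=U(x(t))-U(x(0))-\langle u(0),x(t)-x(0)\rangle.$$

The expectation of the right side is $\int_0^t\mathbb E\langle u(0),Au(\tau)\rangle\,d\tau\le tn\mathcal E$. Splitting at $|x_i(t)|=\sqrt t$ and using Lemma 2 gives

$$\operatorname{av}\Pr\big(u_i(t)\ne u_i(0)\big)\le C\sqrt t.\tag{10}$$

Apply Lemma 1 with $\beta=\xi(t)$ and $v=t^{1+\varepsilon}$, so that $V+\beta=x(t)+\zeta$. Define

$$F_i=\beta_i\big(\mathbf 1\{V_i+\beta_i>0\}-\mathbf 1\{x_i(0)>0\}\big),$$

and define $F_i'$ by replacing $\beta_i$ with $\beta_i'$. Put $\Lambda=\sqrt t\log(1/t)$. The event that one of $|\beta_i|,|\beta_i'|,|\zeta_i|$ exceeds $\Lambda$ contributes $O(t^5)$ to each expectation below.

(i) The variable $\beta_i$ is centered and independent of $x(0)$. Adding $\zeta_i$ changes the sign of $x_i(t)$ with probability at most $M_i\sqrt v$. Hence

$$\operatorname{av}\big|\mathbb EF_i-\mathbb E[\xi_i(t)u_i(t)]\big|\le C\Lambda\sqrt v=Ct^{1+\varepsilon/2}\log(1/t).$$

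(ii) Integrating over $\beta_i'$ gives $\mathbb EF_i'=t\,\mathbb E\varphi_t(V_i)=t\,(g_i^t*\varphi_v)(0)$. Since $|\varphi_t''|\le C\varphi_{2t}/t$, we have $\|(g_i^t)''\|_\infty\le C\|g_i^t\|_\infty/t$. Thus

$$\operatorname{av}\big|\mathbb EF_i'-t\,g_i^t(0)\big|\le Cv=Ct^{1+\varepsilon}.$$

(iii) Outside the exceptional event, $F_i$ and $F_i'$ are bounded by $\Lambda$. They vanish there unless $u_i(t)\ne u_i(0)$ or $|x_i(t)|\le3\Lambda$. By (10) and Lemma 2, their average second moments are at most $C\Lambda^3$. Proposition 2, Lemma 1 and Cauchy–Schwarz give

$$\operatorname{av}|\mathbb EF_i-\mathbb EF_i'|\le Ct^{(1-\varepsilon)r/2}\Lambda^{3/2}\le Ct^{1+\varepsilon/2}\log^{3/2}(1/t).$$

The last step uses $r/2=1/4+\varepsilon$ and $r<1$.

Add (i)–(iii), divide by $t$, and apply Lemma 2. ∎

**Coupling.** If $\delta=0$, then $\Xi=0$. If $\delta>e^{-4}$, then (6) follows from Lemma 2. So assume $0<\delta\le e^{-4}$.

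Drive $x$ by $\xi+Z_0$ and $x'$ by $\xi+Z_0+Z_1$, where $Z_1$ is an independent Brownian motion with covariance $\Xi$. Start each process in its own stationary law. The drift of $\|x-x'\|_{A^{-1}}^2$ is

$$n\delta-2\langle x-x',u-u'\rangle=n\delta-2\sum_i\big(|x_i|+|x_i'|\big)\mathbf 1\{u_i\ne u_i'\}.$$

Conditionally on the initial points, the time-averaged expectation of the last sum therefore has limit superior at most $n\delta/2$. Split at $|x_i|=\sqrt\delta$, and apply the reverse Fatou lemma to the bounded count of disagreements. This gives

$$\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\operatorname{av}\Pr\big(u_i(t)\ne u_i'(t)\big)\,dt\le\tfrac12\sqrt\delta+2\sqrt\delta\operatorname{av}M_i.$$

Choose $t_0\ge1$ with $\operatorname{av}\Pr(u_i(t_0)\ne u_i'(t_0))\le C\sqrt\delta$. Apply Lemma 3 to both processes on $[t_0-t,t_0]$. They share $\xi$, so Cauchy–Schwarz gives

$$\operatorname{av}|\pi_i(0)-\pi_i'(0)|\le C\big(t^{\varepsilon/3}+\delta^{1/4}t^{-1/2}\big).$$

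Taking $t=\delta^{1/4}$ proves (6) with $\gamma=\varepsilon/12$. Equation (7) follows from (4) and $(\Sigma+\Xi)_{ii}\le K$. ∎

### B.3 Proof of Corollary 1

Apply Theorem 2 with $s=1$ and $a=K\sigma^2/\varsigma^2$, first to $(\Sigma,\Xi_-)$ and then to $(\varsigma^2A,\Xi_+)$. The two perturbed covariances coincide. By (5) and (6), the densities for $\Sigma$ satisfy

$$\operatorname{av}\Big|\pi_i(0)-\frac{2p_i(1-p_i)}{\varsigma^2}\Big|\le\frac{C\delta^\gamma}{\varsigma^2}.$$

Substitute this in (4), and use $\sigma^2\le\Sigma_{ii}\le K\sigma^2$. Averaging over $p$ gives

$$\bar\Phi=\big(1+O_K(\delta^\gamma)\big)\frac{\operatorname{tr}\Sigma}{12\varsigma^2}.$$

Finally, $|\operatorname{tr}(A^{-1}\Sigma)-n\varsigma^2|\le\delta n\varsigma^2$. ∎

## C Variance of the Per-sample Quantizer

Given a row $g$, the PSQ rounding errors are independent and centered. The variance of an entry is the product of its distances to the two adjacent levels. This is continuous in $g$ and at most $(\max g-\min g)^2/(4(2^b-1)^2)$. Let $d$ be its expectation, averaged over entries.

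**Lemma 4.** *Let $i,j$ be independent uniform indices. If $\Pr(|g_i-g_j|\le y)\le2^{-b-3}$, then $d\ge y^2/16$.*

*Proof.* Suppose the mean squared distance from the entries of $g$ to their nearest levels is at most $y^2/8$. Then at least half the entries lie within $y/2$ of a level. By Cauchy–Schwarz over the $2^b$ levels, $\Pr(|g_i-g_j|\le y\mid g)\ge2^{-b-2}$. The supposition therefore holds with probability at most $1/2$. The rounding variance of an entry is at least its squared distance to the nearest level, so $d\ge y^2/16$. ∎

### C.1 Proof of Theorem 3

At $\tilde\Theta=\Theta^*$, the rows of $N\nabla_H\ell$ are independent $N(0,P)$ vectors, independent of $X$. In both constructions, $P$ is invariant under a transitive group of coordinate permutations. A quantized row therefore has covariance $P+dI$. Assumption (A2) follows from continuity of the rounding variance and dominated convergence. We omit the factor $1/N$, since $\Phi$ is unchanged when $\Sigma$ is rescaled.

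**Part (a).** Let $v=\mathbf 1/\sqrt m$ and $\kappa\ge1$. Take

$$P=I-\Big(1-\frac1{\kappa\sqrt m}\Big)vv^\top,\qquad W=I+(\sqrt{\kappa m}-1)vv^\top.$$

Then $A=I_D\otimes M$, where $M=I+(\sqrt m-1)vv^\top$. For $i\ne j$, the difference $g_i-g_j$ has law $N(0,2)$. Lemma 4 gives $d\ge d_b>0$ for large $m$, independently of $\kappa$.

Multiplication by $W$ adds the same number to every entry of a row. A quantized row is thus sent to a row that still lies on its own PSQ grid, and the quantizer at the first layer makes no error. Hence $\Sigma_{\rm FQT}=I_D\otimes W(P+dI)W$. This is proportional to

$$A+\Xi',\qquad \Xi'=\frac d{1+d}(\kappa m-\sqrt m)\,I_D\otimes vv^\top.$$

Apply Theorem 2 with base covariance $A$, added noise $\Xi'$, and $s=\sigma=1$, $a=2$, $K=\kappa+2$. Here $\delta\le2\kappa/\sqrt m$, and $\Phi_{\rm QAT}\asymp n$ by (5). Therefore

$$\frac{\Phi_{\rm FQT}}{\Phi_{\rm QAT}}=1+\frac{\kappa d}{1+d}+o(1).$$

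Choose $\kappa$ with $\kappa d_b/(1+d_b)\ge R$.

**Part (b).** Index coordinates by $0,\dots,m-1$. Let $\chi_k(i)=(-1)^{k\cdot i}$, where $k\cdot i$ is the inner product of the binary expansions. Omit the second layer, and take

$$P=\frac1m\sum_{k=0}^{m-1}(k+1)^{-\alpha}\chi_k\chi_k^\top.$$

Every power of $P$ has constant diagonal. In particular, $P_{ii}\asymp1/m$. For a fixed $s\in(\frac12,\frac1\alpha)$, we have $(P^s)_{ii}\le C_\alpha m^{-\alpha s}$. Thus Theorem 2 applies with $a\asymp m^{-\alpha}$.

We claim that $d\asymp4^{-b}/m$ for $m\ge2^{b+4}$.

For the lower bound, the lowest bit in which $i$ and $j$ differ is bit $l$ with probability $2^{-l-1}$. In that case $\operatorname{Var}(g_i-g_j)\ge4(2^l+1)^{-\alpha}/m$. Since $\alpha<2$,

$$\Pr\big(|g_i-g_j|\le y/\sqrt m\big)\le\frac1m+Cy\sum_l2^{-l(1-\alpha/2)}\le\frac1m+C_\alpha y.$$

Apply Lemma 4 with $y$ a small multiple of $2^{-b}$.

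For the upper bound, consider the component of $g$ spanned by the $\chi_k$ with $2^l\le k<2^{l+1}$. Its entries comprise at most $2^{l+1}$ distinct Gaussian variables, each of variance at most $2^{l(1-\alpha)}/m$. Its largest absolute entry therefore has $L^2$ norm at most

$$C\sqrt{(l+1)2^{l(1-\alpha)}/m}.$$

These bounds are summable because $\alpha>1$, and the $k=0$ component is constant. Hence $\mathbb E(\max g-\min g)^2\le C_\alpha/m$, which proves the claim.

Now $\Sigma_{\rm FQT}\propto dI+A$, and $\omega=d/P_{ii}\asymp4^{-b}$. Apply Theorem 2 with base covariance $dI$ and added noise $A$. For fixed $b$, the ratio $K=1+1/\omega$ is bounded, and $\delta=a/d=O(4^bm^{1-\alpha})\to0$. Thus

$$\Phi_{\rm FQT}=\Big(1+\frac1\omega\Big)\Phi(A,I)+o(nm^{-\alpha}).$$

The lower bound of Theorem 1 and the upper bound of Theorem 2 with $K=1$ give $\Phi(A,I)\asymp nm^{-\alpha}$. Equation (5) gives $\Phi_{\rm QAT}\asymp n/m$. Both assertions follow. ∎

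### C.2 Proof of Corollary 2

Fix a network from Theorem 3 with $\Phi_{\rm FQT}\ne\Phi_{\rm QAT}$. Take every entry of $\Theta^*$ equal to $1$ and $\Delta=1/(k+\frac12)$ with $k$ an integer, so that $p_i=\frac12$. Add a binary weight $\tilde z=\operatorname{sign}z$, and use the batch loss $\tilde z(\ell-\lambda)$, where

$$\lambda=\mathcal L(\theta^*)+\tfrac12\Delta^2(\Phi_{\rm FQT}+\Phi_{\rm QAT}).$$

Start at $\theta_0=c$ and $z_0>1+\sup|\mathcal L-\lambda|$, with the supremum over all deployed weights reachable from $\mathcal N$. Run for $T=\lfloor1/\eta\rfloor$ steps.

The accumulated drift of $z$ is at most $\sup|\mathcal L-\lambda|$ in absolute value, and its martingale part has variance $O(\eta)$. So $z_T-z_0$ is bounded in $L^2$, and $\tilde z$ remains $1$ with probability tending to one. While $\tilde z=1$, the other weights follow the original process. Consequently, with $\tilde\theta_t$ denoting that process,

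$$\mathbb E[z_T-z_0]=\lambda-\frac1T\sum_{t<T}\mathbb E\mathcal L(\tilde\theta_t)+o(1)\qquad(\eta\to0).$$

Theorem 1 holds along every sequence satisfying (1). Hence, for a sufficiently small fixed $\Delta$ and all sufficiently small $\eta$, this displacement has opposite signs for QAT and FQT. In both cases its magnitude is at least $\Delta^2|\Phi_{\rm FQT}-\Phi_{\rm QAT}|/4$. ∎
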